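\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\av}{\mathsf{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The M$_2$-representability testing problem\\ for quadratic pseudo-Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A valued constraint satisfaction problem can be solved by M-convex intersection once its objective is written as the sum of two M-convex functions. For binary finite-valued instances, it is known that two \emph{quadratic} summands exist exactly when the instance comes from a tree metric. We remove every restriction on the summands in the case of Boolean variables. We prove that a real-valued quadratic pseudo-Boolean function, encoded with one coordinate for each literal, is the sum of two M-convex functions if and only if it comes from the metric of a cactus whose cycles are crossed only between antipodal points. This property can be tested in $O(n^4)$ time, and every function having it can be minimized in polynomial time without being given the summands.
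\end{abstract}

\section{Introduction}
Let $E$ be a finite set. A function $F:2^E\to\R\cup\{+\infty\}$ with a finite value is \emph{M-convex}~\cite{M96} if the following holds.
\begin{description}
\item[Exchange Axiom:] Whenever $F(X)$ and $F(Y)$ are finite and $x\in X\setminus Y$, some $y\in Y\setminus X$ satisfies $F(X)+F(Y)\ge F(X-x+y)+F(Y+x-y)$.
\end{description}
Equivalently, $-F$ is a valuated matroid~\cite{DW}. The sum of two M-convex functions can be minimized in polynomial time if each summand can be evaluated~\cite{Mbook}. Iwamasa--Murota--\v{Z}ivn\'y~\cite{IMZ} used this to explain why binary valued constraint satisfaction problems (VCSPs) with the joint winner property~\cite{CZ} are tractable. Iwamasa~\cite{I} then characterized quadratic M-convex functions with infinite coefficients, under a natural assumption, as a step toward finding further VCSPs that are tractable for the same reason.

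We ask how far this method can go, and answer the question for binary finite-valued instances with Boolean variables. Let $V=\{1,\dots,n\}$ and $E=\{i^+,i^-\mid i\in V\}$. A \emph{state} $\sigma\in\{\pm1\}^V$ is encoded by the \emph{transversal} $B(\sigma)=\{i^{\sigma_i}\mid i\in V\}$. The \emph{M$_2$-representability testing problem} is the following.
\begin{description}
\item[Given:] A function $f(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i+h_0$ with real coefficients, where $J_{ji}=J_{ij}$.
\item[Question:] Are there M-convex functions $F_1,F_2$ on $2^E$ such that $F_1+F_2$ equals $f(\sigma)$ at each $B(\sigma)$ and $+\infty$ elsewhere?
\end{description}
If so, $f$ is \emph{M$_2$-representable}. The summands may have any matroids as their domains, and need not have short descriptions.

A \emph{cactus} is a connected graph with positive edge lengths in which each edge lies on at most one cycle. Given a map $\tau$ from $E$ to its vertices, let $d(x,y)$ be the distance between $\tau(x)$ and $\tau(y)$. These form a \emph{cactus representation} of $f$ if
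\begin{itemize}
\item for each cycle and each $i$, the points of the cycle nearest to $\tau(i^+)$ and to $\tau(i^-)$ are equal or antipodal, and
\item $f(\sigma)+\sum_{i<j}d(i^{\sigma_i},j^{\sigma_j})$ is an affine function of $\sigma$.
\end{itemize}
If there is no cycle, we speak of a \emph{tree representation}. Quadratic M-convex functions are closely tied to tree metrics~\cite{HM,I}. Hirai--Iwamasa--Murota--\v{Z}ivn\'y solved the problem for quadratic summands, over all finite domains. When their weighted laminar families are read as trees, the Boolean case of their result is as follows.

\begin{thm}[{\cite[Theorems 1.1 and 2.3]{HIMZ}}]\label{thm:HIMZ}
The function $f$ is M$_2$-representable with quadratic summands if and only if it has a tree representation. In $O(n^4)$ time one can find a tree representation or decide that none exists.
\end{thm}

Quadratic summands do not suffice in general. For example,
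\begin{equation}\label{eq:ex}
\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_4-\sigma_1\sigma_4
\end{equation}
is represented by a cycle of length $8$ with $1^+,\dots,4^+,1^-,\dots,4^-$ equally spaced on it. We will see that it is M$_2$-representable and has no tree representation. Our main result says that such cycles are all that arbitrary summands can add.

\begin{thm}\label{thm:main}
For a quadratic function $f:\{\pm1\}^V\to\R$, the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is M$_2$-representable.
\item[(b)] $f$ has an \emph{extension}, that is, an M-convex function $F$ that is finite on all $n$-subsets of $E$ and satisfies $F(B(\sigma))=f(\sigma)$ for all $\sigma$.
\item[(c)] $f$ has a cactus representation.
\end{itemize}
Such an $f$ has a tree representation if and only if all its restrictions to four variables do.
\end{thm}

\begin{thm}\label{thm:algo}
With $O(n^4)$ arithmetic operations and comparisons, one can decide whether a quadratic function $f:\{\pm1\}^V\to\R$ is M$_2$-representable, and if so find a cactus representation. Every M$_2$-representable $f$ of this form with rational coefficients can be minimized in polynomial time.
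\end{thm}

The substance of the paper is the implication (b)$\Rightarrow$(c). On any three variables an extension behaves like a tree, but this tree may change with the values of the other variables. We classify these changes on four variables and show that one kind, which we call a wheel, forces a cycle. Without wheels, we assemble a tree by the method of bridges from Tutte's graph realization algorithm~\cite{T}. We make no claim about larger domains or infinite costs.

Section~\ref{sec:ext} reduces Theorem~\ref{thm:main} to (b)$\Rightarrow$(c). Section~\ref{sec:local} studies extensions locally, and Section~\ref{sec:chara} completes the characterization. Section~\ref{sec:algo} gives the algorithm.

\section{Cactus Representations and Extensions}\label{sec:ext}
We use the following standard facts~\cite{Mbook}. M-convexity is preserved by restriction to a face of the base polytope of the domain, and by transformation through a network with separable convex arc costs. In particular, the minimum cost of an integer flow is an M-convex function of its boundary. The Exchange Axiom implies the \emph{three-term relation}: for distinct $p,q,r,s\notin Y$, the minimum of
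\[
F(Ypq)+F(Yrs),\qquad F(Ypr)+F(Yqs),\qquad F(Yps)+F(Yqr)
\]
is attained at least twice, where $Ypq=Y\cup\{p,q\}$.

A variable $i$ \emph{crosses} a cut edge or a cycle of a cactus if $\tau(i^-)$ and $\tau(i^+)$ have different nearest points on it. In a cactus representation, $J_{ij}$ is a sum over the cut edges and cycles crossed by both $i$ and $j$. A cut edge of length $\lambda$ contributes $\lambda/2$ or $-\lambda/2$, according as the two directions agree or not. A cycle of length $4H$ contributes $H-\delta$, where $\delta$ is the distance between its points nearest to $\tau(i^+)$ and $\tau(j^+)$.

\begin{lem}\label{lem:flow}
In Theorem~\ref{thm:main}, (c) implies (b), and (b) implies (a). A tree representation yields an extension that is a quadratic polynomial in the characteristic vector.
\end{lem}
\begin{proof}
Direct the edges so that every cycle is a directed cycle, and let $\lambda_e$ be the length of $e$. Let $\psi_i$ be the unit flow from $\tau(i^-)$ to $\tau(i^+)$ that is split equally between the two halves of each cycle that $i$ crosses. Put $z=\frac12\sum_i\psi_i$. Charge a flow $\varphi$ the cost $\lambda_e(\varphi_e-z_e)^2$ on a cut edge and $2\lambda_e(\varphi_e-z_e-\frac14)^2$ on an edge of a cycle. For $|Y|=n$, let $F(Y)$ be the minimum cost of an integer flow, with negative values allowed, that has a unit source at each $\tau(i^-)$ and a unit sink at each $\tau(y)$, $y\in Y$. Then $F$ is M-convex, and it is quadratic if there is no cycle.

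For $Y=B(\sigma)$ we have $\varphi_e-z_e=\frac12\sum_i\sigma_i\psi_i(e)+c_e$. Here $c_e=0$ on cut edges. On a cycle of length $4H$, $c_e$ is a constant $c$ that ranges over $\Z$ or over $\Z+\frac12$, depending on $\sigma$. Antipodality gives $\sum_e\lambda_e\psi_i(e)=0$ along the cycle, so its cost is
\[
\tfrac12\sum_e\lambda_e\Bigl(\sum_i\sigma_i\psi_i(e)\Bigr)^2+8H\bigl(c-\tfrac14\bigr)^2 .
\]
The last term has minimum $H/2$ for either range of $c$. The coefficient of $\sigma_i\sigma_j$ is $\sum_e\lambda_e\psi_i(e)\psi_j(e)$, which equals $H-\delta$ if both variables cross the cycle. A cut edge contributes $\frac12\lambda_e\psi_i(e)\psi_j(e)$. Hence adding an affine function to $F$ gives an extension.

For (b)$\Rightarrow$(a), take as $F_2$ the $\{0,+\infty\}$-valued indicator of the transversals.
\end{proof}

The shift by $\frac14$ was suggested by the theta factor in Frobenius's elliptic Cauchy determinant (see~\cite{IL}). We do not use this analogy.

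\begin{lem}\label{lem:two}
If (b) implies (c) for all $f$, then so does (a).
\end{lem}
\begin{proof}
Let $F_1,F_2$ be the summands. Restrict $F_s$ to the smallest face of its base polytope containing $y^*=(\frac12,\dots,\frac12)$, and let $M_s$ be the resulting matroid. All transversals remain bases, so each connected component of $M_s$ is a union of pairs $\{i^+,i^-\}$. Form the bipartite multigraph on the components of $M_1$ and $M_2$ whose edges are the variables.

This multigraph is a forest. Otherwise, add and subtract a small number alternately to the coordinates $i^+$ of $y^*$ along a cycle. The new point lies in both base polytopes but not in the convex hull of the transversals. This contradicts Edmonds' theorem~\cite{E} that the intersection of two matroid base polytopes is the convex hull of the common bases.

If $i$ and $j$ lie in different components of $M_s$, the three-term relation on $i^\pm,j^\pm$ shows that $F_s(B(\sigma))$ has zero mixed difference in $\sigma_i,\sigma_j$. Thus $J_{ij}=0$ unless $i,j$ share a component. Moreover, for a component $C$ of $M_s$, fixing the other variables in $F_s$ gives an M-convex function $F'$ that is quadratic on transversals, with coefficients $J_{ij}$ $(i,j\in C)$. For large $L$, the network transformation $Y\mapsto\min_{Y'}\{F'(Y')+L|Y\setminus Y'|\}$ makes $F'$ finite without changing its finite values.

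So each component has a cactus representation, and we merge these along the forest. If two cacti share only the variable $i$, identify $\tau(i^+)$ of the first with $\tau(i^-)$ of the second, and keep the other two points as the new $\tau(i^\mp)$. Cacti sharing no variable are joined at any vertex.
\end{proof}

\section{Local Structure of an Extension}\label{sec:local}
Fix an extension $F$ of $f$. Fixing the variables outside a set $W$ gives an extension of a function $f_W$ with coefficients $J_{ij}$ $(i,j\in W)$.

Let $G$ be the graph on $V$ whose edges are the pairs with $J_{ij}\ne0$. \emph{Switching} $i$ exchanges $i^+$ and $i^-$, and so negates $\sigma_i$ and all $J_{ij}$. An \emph{oriented} set is a set of variables with one of the two choices made for each member. A set is \emph{balanced} if it can be oriented so that $J\ge0$ on it. A triangle of $G$ is \emph{even} if it is balanced, and \emph{odd} otherwise. An even triangle whose two smallest values of $|J|$ are equal is \emph{flexible}. All other connected triples are \emph{rigid}.

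For a function $g$ of the state, write $g=\av_kg+\sigma_k\partial_kg$, where $\av_kg$ and $\partial_kg$ do not depend on $\sigma_k$. Let $\av_Z$ denote the average over the variables in $Z$. Define
\[
g_{ij}(\sigma)=F\bigl(B(\sigma)-j^{\sigma_j}+i^{-\sigma_i}\bigr)-\av_i\av_jf(\sigma),\qquad t_k(i,j)=\partial_kg_{ij}.
\]
The function $g_{ij}$ does not depend on $\sigma_i$ or $\sigma_j$. The three-term relation on $i^\pm,j^\pm$ gives
\begin{equation}\label{eq:pair}
g_{ij}+g_{ji}=-2|J_{ij}|\quad\text{for every edge }ij.
\end{equation}
The relation on $i^{-\sigma_i},j^+,j^-,k^{\sigma_k}$, with $Y=B(\sigma)-j^{\sigma_j}-k^{\sigma_k}$, says that the minimum of
\begin{equation}\label{eq:triple}
g_{ik}|_{\sigma_j=1}-u,\qquad g_{ik}|_{\sigma_j=-1}+u,\qquad g_{ij}+g_{jk}-J_{ik}\sigma_i\sigma_k
\end{equation}
is attained twice, where $u=J_{ij}\sigma_i+J_{jk}\sigma_k$.

We will use the following \emph{comparison principle}. Suppose that the minimum of $\alpha,\beta,\gamma$ is attained twice in two situations that have the same $\alpha-\beta$ and different $\gamma-\beta$. Then $\alpha=\beta$, since otherwise $\gamma=\min\{\alpha,\beta\}$ in both.

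\subsection{Triples}
\begin{lem}\label{lem:triple}
Fix the state outside $\{i,j,k\}$, and put $a=J_{ij}$, $b=J_{jk}$, $c=J_{ik}$, $c^+=\max\{c,0\}$.
\begin{itemize}
\item[(a)] If $a\ne0=b=c$, then $t_k(i,j)=0$.
\item[(b)] If $a,b>0$ and $c<\min\{a,b\}$, there is a sign $\varepsilon$ with $t_k(i,j)=\varepsilon(b-c)$ and $t_i(j,k)=\varepsilon(a-c)$. Moreover, $\varepsilon t_j(i,k)$ equals $a+b-2c^+$ if $c\neq0$, and is at least $a+b$ if $c=0$.
\item[(c)] If $a\ge b=c>0$, then $t_k(i,j)=0$ and $t_i(j,k)=t_j(i,k)\in[b-a,a-b]$.
\item[(d)] If $abc\ne0$, then $\av_{\{i,j,k\}}(g_{ij}+g_{jk}+g_{ki})=-|a|-|b|-|c|$. If $ab\ne0=c$, then $\min_{\sigma_j}g_{ik}=\av_kg_{ij}+\av_ig_{jk}$.
\end{itemize}
\end{lem}
\begin{proof}
Put $t=t_j(i,k)$ and $\kappa=\av_kg_{ij}+\av_ig_{jk}-\av_jg_{ik}$. By (\ref{eq:triple}),
\[
\kappa+t_k(i,j)\sigma_k+t_i(j,k)\sigma_i-c\,\sigma_i\sigma_k=-|u-t|+\rho_{\sigma_i\sigma_k},
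\]
where the four numbers $\rho_{\pm\pm}$ are nonnegative and vanish unless $u=t$. For (a), choose $\sigma_i$ with $u\ne t$.

Every connected triple can be labeled and oriented so that $a,b>0$ and $c\le\min\{a,b\}$. Put $P=\max\{a+b,|t|\}$ and $Q=\max\{|a-b|,|t|\}$. As a polynomial in $\sigma_i,\sigma_k$, the function $-|u-t|$ has constant term $-(P+Q)/2$ and mixed coefficient $-(P-Q)/2$. Its coefficients of $\sigma_i$ and $\sigma_k$ are
\[
\tfrac12\sgn(t)\bigl(\min\{a+b,|t|\}\pm\sgn(a-b)\min\{|a-b|,|t|\}\bigr).
\]
Hence $c=\frac12(P-Q)-\frac14(\rho_{++}+\rho_{--})+\frac14(\rho_{+-}+\rho_{-+})$. A nonzero last term would force $|t|=|a-b|$ and $c>\min\{a,b\}$. A nonzero middle term forces $|t|=a+b$ and $P=Q$. Thus either $c<0$, $t=\varepsilon(a+b)$, and $\rho=|c|(1+\varepsilon\sigma_i)(1+\varepsilon\sigma_k)$, or else $\rho=0$ and $c=(P-Q)/2$. The linear coefficients now give (b) and (c). The constant terms and (\ref{eq:pair}) give (d).
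\end{proof}

Case (b) describes the rigid triples, and we call $a+b-c$ the \emph{height} of such a triple. Case (c) describes the flexible ones. For every edge $xy$ we obtain
\begin{equation}\label{eq:bound}
|t_z(x,y)|\le|J_{zx}|+|J_{zy}|,\quad\text{strictly if and only if $\{x,y,z\}$ is an even triangle.}
\end{equation}
An induced path $(i,j,k)$, in any orientation, has a \emph{sign} $\eta=\pm1$ such that
\begin{equation}\label{eq:path}
t_k(i,j)=\eta J_{jk},\qquad t_i(j,k)=\eta J_{ij},\qquad \eta\, t_j(i,k)\ge|J_{ij}|+|J_{jk}|.
\end{equation}
Reversing the path or switching $j$ negates $\eta$.

The \emph{data} of a triple $\{x,y,z\}$ are the numbers $t_z(x,y)$ for its edges $xy$. A fourth variable $l$ \emph{moves} the triple if the data depend on $\sigma_l$. For an edge $ij$ in a quadruple $\{i,j,k,l\}$, put $\mu_{ij}=\partial_k\partial_lg_{ij}=-\mu_{ji}$. The quadruple is \emph{twisted} if some $\mu_{ij}\ne0$, that is, if one of its triples is moved by the fourth variable. Both notions refer to a state of the remaining variables.

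\begin{lem}\label{lem:cocycle}
Let $\{x,y,z\}$ be a triangle and $l$ another variable. Suppose that $l$ does not move the triangle, or that its three coefficients are positive and $\sigma_x=\sigma_y=\sigma_z$.
\begin{itemize}
\item[(a)] $t_l(x,y)+t_l(y,z)+t_l(z,x)=0$.
\item[(b)] Suppose also that neither $\{l,x,y\}$ nor $\{l,x,z\}$ is an even triangle. If $lx$ is an edge or $\{l,y,z\}$ is an even triangle, then $t_l(x,y)$ and $t_l(x,z)$ have the same sign.
\end{itemize}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:triple}(d), $g_{xy}+g_{yz}+g_{zx}$ is a constant plus $\sigma_zt_z(x,y)+\sigma_xt_x(y,z)+\sigma_yt_y(z,x)$. These three data sum to zero when the coefficients are positive. Applying $\partial_l$ gives (a), and (b) follows from (a) and (\ref{eq:bound}).
\end{proof}

\subsection{Chordless cycles and twisted quadruples}
A set $K\subseteq V$ is \emph{circular} of height $H>0$ if there are \emph{positions} $u_i\in\R/4H\Z$ with
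\[
\max\{-H,\min\{H,J_{ij}\}\}=H-\dist(u_i,u_j)\qquad(i,j\in K,\ i\ne j).
\]
Switching $i$ adds $2H$ to $u_i$. Members with equal positions modulo $2H$ form a \emph{class}. The classes cut $\R/2H\Z$ into arcs, called \emph{gaps}. The following facts are read off from the definition.
\begin{itemize}
\item A triple meeting three classes is rigid of height $H$. Hence $|t_z(x,y)|=H-|J_{xy}|$ on its edges. A triple meeting exactly two classes is flexible or disconnected.
\item A member is nonadjacent to at most one class. Its position is determined by its coefficients with two members of distinct classes.
\end{itemize}
A \emph{wheel} is a circular quadruple with four classes and all gaps shorter than $H$. An example is (\ref{eq:ex}). A wheel is unbalanced, because consecutive members form a $4$-cycle with an odd number of negative edges. Any other circular quadruple with four classes is balanced.

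\begin{lem}\label{lem:hole}
Let $Z=(1,\dots,m)$ be a chordless cycle of $G$, put $J_r=J_{r,r+1}$, and fix the state outside $Z$.
\begin{itemize}
\item[(a)] If $m\ge4$ and $Z$ is not a twisted quadruple, then $Z$ can be oriented so that all $J_r<0$. In such an orientation all paths $(r-1,r,r+1)$ have the same sign.
\item[(b)] If $Z$ is a twisted quadruple, it is a wheel.
\item[(c)] $\sum_r\av_Zg_{r,r+1}=-\sum_r|J_r|$.
\end{itemize}
\end{lem}
\begin{proof}
For $m=3$ use Lemma~\ref{lem:triple}(d). Let $m\ge4$, let $\eta_r$ be the sign of $(r-1,r,r+1)$, and put $\gamma_r=\av_Zg_{r,r+1}$. Within $Z$, $g_{r,r+1}$ depends only on $\sigma_{r-1}$ and $\sigma_{r+2}$. So $\eta_r$ is a function of $\sigma_{r+2}$ alone, and also of $\sigma_{r-2}$ alone.

In case (a) each $\eta_r$ is therefore constant. Orient $Z$ so that all $\eta_r=-1$. Then $g_{r,r+1}=\gamma_r-J_{r-1}\sigma_{r-1}-J_{r+1}\sigma_{r+2}$. For $3\le k\le m-1$ and $\sigma_2=\dots=\sigma_{k-1}=1$, we claim that
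\begin{equation}\label{eq:transport}
g_{1k}=\sum_{r=1}^{k-1}\gamma_r-\sum_{r=2}^{k-2}J_r-J_m\sigma_m-J_k\sigma_{k+1}.
\end{equation}
For $k=3$ this is Lemma~\ref{lem:triple}(d). For the induction step, consider (\ref{eq:triple}) for $(1,k,k+1)$, where $u=J_k\sigma_{k+1}$. Varying $\sigma_{k+1}$, the comparison principle shows that the first and third numbers are equal. This is (\ref{eq:transport}) for $k+1$.

For $k=m-1$ we get $t_m(1,m-1)=-J_m-J_{m-1}$. By (\ref{eq:path}) this is at least $|J_m|+|J_{m-1}|$, so $J_m<0$. By rotation all $J_r<0$. The only other such orientation switches every variable, and (a) follows. Lemma~\ref{lem:triple}(d) for $(1,m,m-1)$, with (\ref{eq:pair}) and (\ref{eq:transport}), now reads
\[
\sum_{r=1}^{m-2}\gamma_r+\sum_{r=2}^{m-3}|J_r|-|J_m|-|J_{m-1}|=-\gamma_m-\gamma_{m-1}-2|J_m|-2|J_{m-1}|-|J_1|-|J_{m-2}|,
\]
which is (c).

In case (b), a moved path has $\mu\ne0$ on both edges, so all four paths are moved. Thus $\eta_r=\alpha_r\sigma_{r+2}$ with $\alpha_r=\pm1$, and $\mu_{r,r+1}=\alpha_{r+1}J_{r+1}=\alpha_rJ_{r-1}$. Hence $|J_1|=|J_3|$, $|J_2|=|J_4|$, and $\alpha_2\alpha_4=\sgn(J_1J_2J_3J_4)$. By (\ref{eq:path}), a minimizer of $g_{13}$ over $(\sigma_2,\sigma_4)$ has $\sigma_2=-\alpha_2\sigma_4$ and $\sigma_4=\alpha_4\sigma_2$. So $\alpha_2\alpha_4=-1$. Orient $Z$ so that $J_1,J_2,J_3>0>J_4$. Then $Z$ is a wheel with $H=J_1+J_2$ and positions $0,J_2,H,H+J_2$. Computing the minimum of $g_{13}$ along both paths gives $\gamma_1+\gamma_2=-\gamma_3-\gamma_4-2|J_3|-2|J_4|$, which is (c).
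\end{proof}

Thus, if $m\ge 4$ and $Z$ is never twisted, a variable that moves one of its paths moves all of them.

\begin{lem}\label{lem:twist}
Let $T$ be a connected triple, and let $T+l$ be twisted.
\begin{itemize}
\item[(a)] If $T$ is rigid and is moved by $l$, then $T+l$ is circular, and $T$ meets three classes.
\item[(b)] If $T$ is not moved by $l$, then $T$ is an even triangle, and $\{x,y,l\}$ is flexible for all distinct $x,y\in T$.
\end{itemize}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:triple}, each moved triple has a number $H$ with $\min\{|J_e|,H\}+|\mu_e|=H$ on its edges $e$. If the triple is rigid, $H$ is its height and all $\mu_e\ne0$. If it is flexible, $\mu_e$ vanishes only on its heaviest edge. In both cases, if the triple is $\{x,j,y\}$ with $J_{xj},J_{jy}>0$, then
\begin{equation}\label{eq:height}
\min\{J_{xy},H\}=H-|\mu_{xj}+\mu_{jy}|.
\end{equation}

(a) By Lemma~\ref{lem:triple}(a), $l$ has a neighbor on every edge of $T$. So either $T+l$ is a chordless $4$-cycle and Lemma~\ref{lem:hole}(b) applies, or some $j\in T$ is adjacent to the other three. In the latter case, orient these three so that their coefficients with $j$ are positive. Each triple containing $j$ contains an edge of $T$, so it is moved and has the same $H$. By (\ref{eq:height}), $u_j=0$ and $u_x=\mu_{jx}$ are positions.

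(b) Some edge $xl$ has $\mu_{xl}\ne0$. If $xy$ is an edge of $T$, then $\{x,y,l\}$ is moved and $\mu_{xy}=0$. So this triple is flexible and $\mu_{yl}\ne0$. This propagates through $T$, and all edges of $T+l$ can be made positive. Suppose that $T$ is a path $(x,y,z)$. By Lemma~\ref{lem:cocycle}(b), $t_z(x,y)$ and $t_z(x,l)$ have the same sign for both values of $\sigma_x=\sigma_y=\sigma_l$. But the first is constant and the second changes sign, a contradiction.
\end{proof}

\begin{lem}\label{lem:wheel}
At every state, each triple of a wheel is moved by the fourth variable. In particular, a wheel has no tree representation.
\end{lem}
\begin{proof}
All triples are rigid, so by Lemma~\ref{lem:twist}(b) it suffices to show that the wheel is twisted. For a chordless $4$-cycle this follows from Lemma~\ref{lem:hole}(a). Otherwise the wheel consists of an odd triangle and a variable $l$. On the edges of the triangle, the numbers $|t_l(x,y)|=H-|J_{xy}|$ are smaller than $H$ and sum to $2H$. So Lemma~\ref{lem:cocycle}(a) fails, and $l$ moves the triangle. Finally, a quadratic extension has affine $g_{ij}$ and hence no twisted quadruple.
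\end{proof}

\subsection{Placements and weights}
Fix $j$ and orient its neighbors so that $J_{ij}>0$. A \emph{placement at $j$} of some neighbors assigns to them intervals $I_i=[p_i-J_{ij},p_i+J_{ij}]$ such that
\begin{itemize}
\item if $J_{ik}>0$, then $p_k-p_i=t_j(i,k)$;
\item if $J_{ik}\le0$, then $I_i$ and $I_k$ have disjoint interiors, and $p_k-p_i$ has the sign of $t_j(i,k)$.
\end{itemize}
By Lemma~\ref{lem:triple}, $I_i\cap I_k$ then has length $2\min\{J_{ij},J_{jk},J_{ik}\}^+$. One should think of $I_i$ as the part of the path of $j$ that is shared with $i$.

\begin{lem}\label{lem:line}
Let $i,k,l$ be neighbors of $j$ with $J_{ik}>0$ and $\sigma_i=\sigma_k=\sigma_l$. Then they have a placement at $j$. If also $J_{kl}>0\ge J_{il}$ and $k$ moves $\{i,j,l\}$, then the convex hull of $I_i\cup I_l$ has length $2H$, where $H$ is the height of $\{i,j,l\}$.
\end{lem}
\begin{proof}
Switching all variables reflects placements, so assume $\sigma_i=\sigma_k=\sigma_l=1$. If $J_{il},J_{kl}>0$, apply Lemma~\ref{lem:cocycle}(a) to $\{i,k,l\}$. If $J_{il},J_{kl}\le0$, Lemma~\ref{lem:cocycle}(b) for $\{j,i,k\}$ shows that $I_l$ belongs on the same side of $I_i$ and $I_k$.

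By symmetry, it remains to treat $J_{kl}>0\ge c:=J_{il}$. By Lemma~\ref{lem:cocycle}(b) for $\{i,j,k\}$, the signs in Lemma~\ref{lem:triple}(b) of $(i,j,l)$ and $(i,k,l)$ are $\varepsilon(\sigma_k)$ and $\varepsilon(\sigma_j)$ for one function $\varepsilon$. Exchanging $i$ and $l$ if necessary, assume $\varepsilon(1)=1$. We must show that
\[
D:=t_j(i,k)+t_j(k,l)=\partial_jA+\mu_{ik}+\mu_{kl},\qquad A:=\av_lg_{ik}+\av_ig_{kl},
\]
is at least $J_{ij}+J_{jl}$. By Lemma~\ref{lem:triple}(d), $A=\av_kg_{il}+\text{const}$ if $c<0$, and $A=\min_{\sigma_k}g_{il}$ if $c=0$. If $\varepsilon$ is constant, then $\mu_{ik}=\mu_{kl}=0$ and $\partial_jg_{il}\ge J_{ij}+J_{jl}$ for both values of $\sigma_k$, and we are done.

Let $\varepsilon(s)=s$. By Lemma~\ref{lem:twist}(a), both triples have the same height $H=J_{ij}+J_{jl}-c=J_{ik}+J_{kl}-c$. Also $\mu_{ik}+\mu_{kl}=H-c$. Both assertions therefore follow from $\partial_jA=0$. For $c<0$ this holds since $t_j(i,l)=\sigma_k(J_{ij}+J_{jl})$.

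For $c=0$ we have, up to constants, $g_{ij}=J_{jl}\sigma_k\sigma_l+p\sigma_k$ and $g_{ik}=J_{kl}\sigma_j\sigma_l+p'\sigma_j$. The moved triple $\{i,j,k\}$ is either rigid, so that $p=p'=0$, or flexible with heaviest edge $jk$, so that $p=p'$. Apply the three-term relation to $j^+,j^-,k^{\sigma_k},l^{\sigma_l}$, with $i^+,i^-\in Y$. Put $b=J_{jl}+J_{kl}$. After common terms are removed, the three numbers are
\[
g_{il}|_{\sigma_j=s}+J_{jk}s\sigma_k-bs\sigma_l-ps\quad(s=\pm1),\qquad \text{const}+b\sigma_k\sigma_l+p\sigma_k .
\]
Varying $\sigma_l$, the comparison principle shows that the number with $s=-\sigma_k$ equals the last one. So $g_{il}$ has the same value at both points with $\sigma_k=-\sigma_j$. These are the points that define $A$, and $\partial_jA=0$.
\end{proof}

For $J_{ij}>0$ put $S_{ij}=[-J_{ij},J_{ij}]$. For $k$ adjacent to $i$ or $j$, let $X_k\subseteq S_{ij}$ be the nearest-point projection of the interval with center $t_j(i,k)$ and radius $|J_{jk}|$. Lemma~\ref{lem:triple}(b),(c) show that $X_k$ is unchanged when $i$ and $j$ are exchanged. It is an endpoint of $S_{ij}$ unless $\{i,j,k\}$ is an even triangle. In a placement at $j$ we identify $S_{ij}$ with $I_i$, and $X_k$ is the projection of $I_k$. For \emph{generic} $e\in S_{ij}$, meaning that $e$ is none of these endpoints, put
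\[
R(e)=\{i,j\}\cup\{k\mid e\in X_k\},
\]
oriented so that the coefficients with $j$ are positive. Placements and the sets $X_k$ depend only on the data of triples.

If $X_k$ and $X_l$ lie on opposite sides of a generic point, then
\begin{equation}\label{eq:sep}
|t_i(j,k)-t_i(j,l)|>|J_{ik}|+|J_{il}|.
\end{equation}
Together with (\ref{eq:bound}) and Lemma~\ref{lem:cocycle}(a), this gives the following.
\begin{itemize}
\item[$(*)$] If moreover $J_{jk},J_{jl}>0$, $J_{kl}\ne0$, and $\sigma_j=\sigma_k=\sigma_l$, then $\{j,k,l\}$ is an odd triangle moved by $i$.
\end{itemize}

For an oriented set $R\subseteq W\subseteq V$ with $|R|\ge2$, define
\[
\nu(R)=2\min_{x\ne y\in R}J_{xy}^+,\qquad w_W(R)=\sum_{R\subseteq R'\subseteq W}(-1)^{|R'\setminus R|}\nu(R'),
\]
where $R'$ ranges over oriented sets.

\begin{lem}\label{lem:weight}
\begin{itemize}
\item[(a)] Suppose that any three neighbors of $j$ that include a pair with positive coefficient have a placement at $j$. If $i,j\in R$ and $J_{ij}>0$, then $\{e\in S_{ij}\mid R(e)\cap W=R\}$ has measure $w_W(R)$.
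\item[(b)] In every tree representation of $f_W$, the edges crossed by exactly the members of $R$, all in one direction, have total length $w_W(R)$.
\end{itemize}
\end{lem}
\begin{proof}
The length of an intersection of intervals is the least length of an intersection of two of them. Using placements of $\{i,k,l\}$, we see that $\{e\mid R(e)\supseteq R\}$ has measure $\nu(R)$.

In a tree, three directed paths that overlap pairwise in equal directions have a common edge. Otherwise they would pass through the three pairs of legs of a claw, where the directions cannot all agree. At each end of the common part at most one pair continues together, so some pair shares nothing else. Hence the edges crossed by all of $R$ in one direction also have total length $\nu(R)$.

Inclusion--exclusion gives both assertions.
\end{proof}

By Lemma~\ref{lem:line}, the hypothesis of (a) holds when all neighbors of $j$ have value $1$. By (b), if $w_W(R)\ge\lambda_1+\dots+\lambda_r$, we can \emph{reserve} distinct edges of lengths $\lambda_1,\dots,\lambda_r$ crossed by exactly $R$ in a tree representation. To do so, redistribute length among such edges and subdivide. For $|R|=1$ we can always reserve edges by prolonging the path.

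\section{Characterization of M$_2$-Representability}\label{sec:chara}
\subsection{Functions without wheels}
\begin{prop}\label{prop:tree}
If $f$ has an extension and contains no wheel, then $f$ has a tree representation.
\end{prop}

Throughout this subsection there is no wheel, so no chordless $4$-cycle is twisted. By Lemma~\ref{lem:twist}, a variable that forms a twisted quadruple with an odd triangle shares a class with one of its members. It is then adjacent to all three.

\begin{lem}\label{lem:bundle}
Suppose that an odd triangle is moved at some state. Then there are an oriented set $K$ with $|K|\ge2$, a member $j\in K$, and a component $C$ of $G-K$ adjacent to $j$, such that $J_{mv}=J_{jv}$ and $|J_{jv}|<J_{jm}$ for all $m\in K-j$ and $v\in C$.
\end{lem}
\begin{proof}
Let $j$ be the member of the triangle that shares a class with the moving variable. Orient the neighbors of $j$ to have positive coefficients with $j$. Call two neighbors $k,l$ a \emph{pair} if $J_{kl}<0$. Let $K(k,l)$ consist of $j$ and all $m$ that move $\{j,k,l\}$ at some state and share a class with $j$. Such an $m$ has $J_{mk}=J_{jk}<J_{jm}$ and $J_{ml}=J_{jl}<J_{jm}$.

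\emph{Claim. Let $m\in K(k,l)-j$, and let $v\notin K(k,l)\cup\{k,l\}$ be adjacent to $j$ or $m$. Suppose that a path in $G-\{j,m\}$ joins $\{k,l\}$ to $v$, and that its inner vertices are adjacent to neither $j$ nor $m$. Then $v$ is adjacent to $j,k,l$, and $m\in K(v,l)$ or $m\in K(k,v)$.}

Exchange $j$ and $m$ if $v$ is not adjacent to $j$; the conclusion is symmetric in them. Fix a state at which $\{j,m,k,l\}$ is twisted. Take a shortest path as in the claim, say $(k,v_1,\dots,v_s=v)$.

Suppose that $v$ is not adjacent to $l$. Then no $v_r$ is adjacent to all of $\{j,k,l\}$ or to all of $\{m,k,l\}$. So no $v_r$ forms a twisted quadruple with either odd triangle. Apply $\partial_l\partial_m$ to Lemma~\ref{lem:hole}(c) for the chordless cycle $(j,k,v_1,\dots,v_s)$.
\begin{itemize}
\item The edge $jk$ contributes $\pm(J_{jl}+|J_{kl}|)$, as no $v_r$ moves $\{j,k,l\}$.
\item The edge $v_sj$ contributes at most $J_{jl}$ in absolute value, by (\ref{eq:bound}).
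\item The edge $kv_1$ contributes $0$, as $\{m,k,l,v_1\}$ is not twisted.
\item The edge $v_1v_2$ contributes $0$. Otherwise $m$ moves the path $(l,v_1,v_2)$, and Lemma~\ref{lem:twist}(a) yields a twisted chordless $4$-cycle.
\item The other edges have no end adjacent to $l$ and contribute $0$.
\end{itemize}
The sum is nonzero, a contradiction. So $v$ is adjacent to $l$, and $s=1$.

Now set $\sigma_j,\sigma_m,\sigma_k,\sigma_l$ equal to $\sigma_v$. The height of $\{j,k,l\}$ exceeds $J_{jk}+J_{jl}$. By Lemma~\ref{lem:line}, a generic $e\in S_{jm}$ lies between $X_k$ and $X_l$.

Suppose that $e\in X_v$. Placements of $\{m,v,k\}$ and $\{m,v,l\}$ show that $e$ also separates $X_k$ from $X_l$ in $S_{jv}$. By $(*)$, $v$ moves $\{j,k,l\}$. It cannot share a class with $k$ or $l$, for then $X_k$ or $X_l$ would be all of $S_{jv}$. So $v\in K(k,l)$, a contradiction.

Hence $e$ separates $X_v$ from $X_l$, say. By $(*)$, $m$ moves the odd triangle $\{j,v,l\}$. Since $\{j,m,l\}$ is flexible with heaviest edge $jm$, the variables $j$ and $m$ share a class. This proves the claim.

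The coefficients $J_{vk}$ and $J_{vl}$ are not both negative. Otherwise all four triangles in $\{j,k,l,v\}$ are odd, so $j$ does not move $\{k,l,v\}$. Then Lemma~\ref{lem:cocycle}(a) gives the impossible equation $\pm(J_{jk}+J_{jl})\pm(J_{jl}+J_{jv})\pm(J_{jv}+J_{jk})=0$.

So the claim, which now applies to every $m\in K(k,l)-j$, always gives the same alternative, say $K(k,l)\subseteq K(v,l)$. Applying it to the pair $v,l$ and the variable $k$ gives the reverse inclusion. Finally, let $K=K(k,l)$ for the original triangle, and let $C$ contain $k$ and $l$. By induction along paths in $C$, each $v\in C$ adjacent to $K$ belongs to a pair with the same set $K$. The lemma follows.
\end{proof}

For the next three lemmas, \emph{assume that no odd triangle is ever moved}. Then every twisted quadruple is balanced.

Call an oriented set \emph{positive} if its edges with $J>0$ connect it. If $m$ moves a positive triple $T$ at some state, then $m$ has a unique orientation with $J\ge0$ on $T+m$. The \emph{frozen data} of $T$ are its data when every such $m$ has value $1$ in this orientation.

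\begin{lem}\label{lem:frozen}
For every positive quadruple $Q$, there is a state with $\sigma=1$ on $Q$ at which all positive triples of $Q$ have their frozen data.
\end{lem}
\begin{proof}
If a member of $Q$ moves the other three, then $Q$ is balanced, and the required value is $1$. So it suffices to exclude an $m\notin Q$ on which two triples $\{x,y,k\}$ and $\{x,y,l\}$ impose opposite values. Such an $m$ is adjacent to neither $x$ nor $y$, and $J_{mk}J_{ml}<0$. By Lemma~\ref{lem:twist}(a), both triples are flexible. In $\{x,y,k,m\}$ we have $\mu_{xy}=0$, so $\mu_{xk}\ne0$ at some state. Thus the sign of the path $(x,k,m)$ is not constant.

The quadruple $\{x,k,m,l\}$ is unbalanced and hence never twisted. By Lemma~\ref{lem:hole}(a), $kl$ is an edge. So one of $\{x,k,l\}$ and $\{m,k,l\}$ is odd and has constant data. Apply Lemma~\ref{lem:cocycle}(b) to the other triangle. It shows that $t_x(k,m)$ has the sign of $t_x(k,l)$, or that $t_m(k,x)$ has the sign of $t_m(k,l)$, respectively. So the sign of $(x,k,m)$ is constant, a contradiction.
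\end{proof}

We now define placements and the sets $X_k$ by frozen data. By Lemmas~\ref{lem:line} and~\ref{lem:frozen}, the hypothesis of Lemma~\ref{lem:weight}(a) holds at every $j$, in either orientation. A \emph{row} is an oriented set $R$ with $w_V(R)>0$. The rows will become the edges of the tree.

Fix a sufficiently small $\delta>0$. For distinct $i,j\in R$, let $e_R\in S_{ij}$ be $\delta$ plus the infimum of $\{e\mid R(e)=R\}$. For $i,k\in R-j$, placements of $\{i,k,l\}$ at $j$ show that these points in $I_i$ and $I_k$ coincide. Hence a neighbor $l\notin R$ of $j$ has a \emph{side}, left or right, given by the location of $I_l$ relative to $e_R$. The side does not depend on $j$, by the symmetry of $X_l$.

\begin{lem}\label{lem:side}
All neighbors of a row $R$ in one component of $G-R$ have the same side.
\end{lem}
\begin{proof}
Otherwise take a shortest path $P=(k,v_1,\dots,v_s=l)$ in $G-R$ between opposite sides. Its inner vertices are not adjacent to $R$. Choose distinct $i,j\in R$ such that each of $k,l$ is adjacent to one of them. If one of $i,j$ is adjacent to both, call it $j$. Orient each of $k,l$ positively with $j$ if it is adjacent to $j$, and with $i$ otherwise. At the state of Lemma~\ref{lem:frozen}, $e_R$ separates $X_k$ from $X_l$ in $S_{ij}$.

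Suppose that $j$ is not adjacent to both. Then $i,j$, and $P$ form a chordless cycle, in which $k,i,j,l$ are consecutive, say. Lemma~\ref{lem:hole}(a) and (\ref{eq:path}) give $t_j(i,k)=t_i(j,l)$ when $J_{ij}>0$. So $X_k=X_l$, a contradiction.

Suppose that $j$ is adjacent to both. By $(*)$ we have $s\ge2$. Consider the chordless cycle $Z=P+j$. The variable $i$ does not move $(k,v_1,v_2)$, since Lemma~\ref{lem:twist}(a) would yield a twisted chordless $4$-cycle. So $i$ moves no path of $Z$. Hence $t_i(j,k)$ and $t_i(j,l)$ do not depend on the variables of $Z$. Applying $\partial_i$ to Lemma~\ref{lem:hole}(c) and using (\ref{eq:bound}), we get $|t_i(j,k)-t_i(j,l)|\le|J_{ik}|+|J_{il}|$. This contradicts (\ref{eq:sep}).
\end{proof}

Switching all members of a row gives a row with the same underlying set. Let $\mathcal R$ be the family of underlying sets of rows.

\begin{lem}\label{lem:graphic}
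Every $\mathcal R'\subseteq\mathcal R$ is the edge set of a tree in which, for each variable, the members containing it form a path.
\end{lem}
\begin{proof}
Let $R$ be a row, and let $R'\in\mathcal R$ be another set containing some $j\in R$. Orient $R'$ to agree with $R$. Comparing $e_{R'}$ with $e_R$ in a placement at $j$, we say that $R'$ is left or right of $R$. Placements of three neighbors show that this does not depend on the neighbors used. It does not depend on $j$ either, since for two common members $j,j'$ the comparison takes place in $S_{jj'}$. Clearly $R'$ is right of $R$ if and only if $R$ is left of $R'$. Each member of $R'\setminus R$ has the same side as $R'$.

The \emph{bridges} of $R\in\mathcal R'$ are the components of the graph on $\mathcal R'-R$ in which two sets are adjacent if they share a variable outside $R$. By Lemma~\ref{lem:side}, the members of one bridge that meet $R$ are all on one side of $R$.

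We use induction on $|\mathcal R'|$. Among three sets containing $j$, all oriented to agree at $j$, one has the other two on different sides. So if no set has two bridges, each variable lies in at most two sets, and a star is the required tree.

Otherwise fix a row $R$ with at least two bridges, and orient all sets meeting $R$ to agree with it. For each bridge $C$, induction gives a tree $T_C$ for $C+R$. The edge $R$ is pendant in $T_C$, since $C$ is connected by paths that avoid it. Let $U_C$ be the set of variables of $R$ that occur in $C$. Say that $C'$ \emph{hangs from} $C$ if each member of $C$ contains $U_{C'}$ or is disjoint from it.

We claim that of two bridges $C,C'$ on the right, one hangs from the other. Let $P\in C$ meet $U_{C'}$. Then $C'$ lies within one bridge of $P$, and so on one side of $P$. If this side is right, then $U_{C'}\subseteq P$, for otherwise $R$ would lie in that bridge although it is left of $P$. Now suppose that $C'$ does not hang from $C$. Then some $P'\in C'$ is left of some $P\in C$. So $C$ is right of $P'$, and $U_C\subseteq P'$. If also $C$ does not hang from $C'$, we likewise find $Q\in C$ containing $U_{C'}$ with $C'$ on its right. Then $P'$ and $Q$ meet, and each is right of the other. This contradiction proves the claim.

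Order the bridges on the right by decreasing $|U_C|$. Among ties, put last those $C$ having a member that meets $U_C$ without containing it. If $C$ hangs from $C'$ and $U_C\cap U_{C'}\ne\emptyset$, then $U_C\subseteq U_{C'}$. So, by the claim, every bridge hangs from all earlier ones. Start with the edge $R$ and add the bridges in this order. When $C$ is reached, all variables of $U_C$ have the same path so far. Attach $T_C-R$, by the inner end of $R$, at the right end of this path. Treat the left side in the same way, and attach bridges with $U_C=\emptyset$ anywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
We use induction on $n$. First suppose that no odd triangle is ever moved. Take the tree of Lemma~\ref{lem:graphic} for $\mathcal R$, give $R$ the length $w_V(R)$, and direct the paths arbitrarily. By Lemma~\ref{lem:weight}(a), this tree represents coefficients $J'$ with $|J'_{ij}|=|J_{ij}|$. A triangle is even for $J$ if and only if it lies in a row, and hence if and only if it is even for $J'$. By Lemmas~\ref{lem:flow} and~\ref{lem:hole}(a), each longer chordless cycle can be made entirely negative for $J$, and also for $J'$. Chordless cycles generate the cycle space, so $J$ and $J'$ differ by switching. Reversing some paths gives a representation of $f$.

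Otherwise take $K,j,C$ from Lemma~\ref{lem:bundle}. By induction, $f_{V\setminus C}$ and $f_{C+j}$ have tree representations. In the second, contract the edges crossed by no member of $C$, and let $\lambda$ be the length of the path of $j$. Choose $m\in K-j$ and a state at which all neighbors of $j$, oriented positively, have value $1$. We have $\nu(A+j+m)=\nu(A+j)$ for nonempty oriented $A\subseteq C$. By inclusion--exclusion, $\bigcup_{v\in C}X_v\subseteq S_{jm}$ has measure $\lambda$. Each $I_v$ with $v\in C$ is contained in $I_{m'}$ for $m'\in K-j$, and does not overlap $I_x$ for $x\notin K\cup C$. So $w_{V\setminus C}(K)\ge\lambda$. Reserve an edge of length $\lambda$ for $K$ in the first tree. Replace it by the second tree, attached at $\tau(j^-)$ and $\tau(j^+)$. The result represents $f$.
\end{proof}

\subsection{Functions with wheels}
We now allow wheels.

\begin{lem}\label{lem:five}
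Let $Q$ be a wheel and $m\notin Q$. If $m$ moves one triple of $Q$ at a state, it moves all of them there, and $Q+m$ is circular. If $m$ never moves a triple of $Q$, then $m$ has at most one neighbor in $Q$ and forms no twisted quadruple with a triple of $Q$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:wheel}, the data of $Q-x$ are the numbers $\sigma_x\mu_e$ on its edges, and they are fixed up to one sign. The triples are linked by common edges, so the vector $\mu$ of $Q$ is fixed up to one sign. Thus $m$ moves all triples or none. In the first case, Lemma~\ref{lem:twist}(a) gives $m$ a position relative to each triple. These positions agree, since two triples have two classes in common.

Suppose that $m$ never moves a triple. By Lemma~\ref{lem:twist}(b), $T+m$ with $T\subset Q$ can be twisted only if $T$ is an even triangle whose members are all adjacent to $m$. It remains to show that $m$ cannot have two neighbors $a,b$ in $Q=\{a,b,c,d\}$.

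Suppose that $ab$ is an edge. Apply $\partial_c\partial_d$ to Lemma~\ref{lem:hole}(c) for $(a,b,m)$. Since $\mu_{ab}\ne0$ does not depend on $\sigma_m$, one of $Q-a+m$ and $Q-b+m$ is twisted at some state. So $m$ is adjacent to all of $Q$. Repeating the argument, we see that $Q-a$ or $Q-b$ is an even triangle for \emph{every} edge $ab$ of $Q$. Number $Q$ cyclically by $1,2,3,4$. The triple $Q-x$ is an even triangle only if the two gaps next to $x$ sum to more than $H$. This fails for some $a\in\{1,3\}$ and some $b\in\{2,4\}$, and $ab$ is an edge. This is a contradiction.

Otherwise $a,b$ are nonadjacent and are the only neighbors of $m$ in $Q$. The chordless cycle $(a,c,b,m)$ is never twisted. Since $d$ moves $(a,c,b)$, it moves $(m,a,c)$. Then $m$ is adjacent to $c$, a contradiction.
\end{proof}

A \emph{circle} is an inclusion-maximal circular set containing a wheel. A wheel is unbalanced and has only rigid triples. So in any circular set containing it, it meets four classes and has gaps shorter than the height. The edges between different classes of a circle are its \emph{cross edges}.

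\begin{lem}\label{lem:circle}
Let $K$ be a circle.
\begin{itemize}
\item[(a)] Any two members of distinct classes lie in a wheel contained in $K$.
\item[(b)] A variable outside $K$ is adjacent to at most one class. Hence, for any wheel $Q\subseteq K$, the set $K$ consists of $Q$ and the variables with at least two neighbors in $Q$.
\item[(c)] Every path between two classes uses a cross edge of $K$.
\item[(d)] No other circle contains both ends of a cross edge of $K$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $Q=\{1,2,3,4\}\subseteq K$ be a wheel in cyclic order, and let $v\in K\setminus Q$. If $v$ shares a class with $x\in Q$, then $Q-x+v$ is a wheel. Otherwise consider the five gaps of $Q+v$. The two next to $1$ and the two next to $3$ have total length less than $2H$. So $Q-x+v$ is a wheel for some $x\in\{1,3\}$, and likewise for some $x\in\{2,4\}$. Two such exchanges prove (a).

(b) Suppose that $m\notin K$ is adjacent to two classes. By (a) and Lemma~\ref{lem:five}, $Q+m$ is circular for some wheel $Q\subseteq K$. For $v\in K\setminus Q$, take a wheel $Q'=Q-x+v$. The variable $m$ has at least two neighbors in $Q-x$. So $Q'+m$ is circular, with the same position for $m$. Thus $K+m$ is circular, contrary to maximality.

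(c) Otherwise take a shortest path $(v_1,\dots,v_s)$ in $G-K$ whose ends are adjacent to members $a,b$ of different classes. By (b), $s\ge2$. The inner vertices are not adjacent to $K$. Take a wheel $\{a,b,c,d\}$. By Lemma~\ref{lem:five}, no $v_r$ forms a twisted quadruple with one of its triples. If $ab$ is an edge, apply $\partial_c\partial_d$ to Lemma~\ref{lem:hole}(c) for $(a,v_1,\dots,v_s,b)$. This gives $\mu_{ab}=0$, which is false. If $ab$ is not an edge, then $(a,v_1,\dots,v_s,b,c)$ is chordless. As $d$ moves $(b,c,a)$, it moves $(c,a,v_1)$, again a contradiction.

(d) Let $ab$ be a cross edge of $K$ with $a,b$ in a circle $K'$. Suppose that $a,b$ share a class of $K'$, and take a common neighbor $c$ in another class of $K'$. Then $c\in K$ and $|J_{ac}|=|J_{bc}|<|J_{ab}|$. So the flexible triple $\{a,b,c\}$ meets three classes of $K$, which is impossible. Hence $a,b$ lie in a wheel $Q'\subseteq K'$. By (c), a cycle in $Q'$ through $ab$ has another cross edge of $K$. So a third member $c$ of $Q'$ lies in $K$. The rigid triple $\{a,b,c\}$ meets three classes of $K$. By (b), $Q'\subseteq K$ and $K=K'$.
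\end{proof}

Delete the cross edges of all circles, and call the remaining components \emph{pieces}. By (d), each class of a circle lies in one piece. By (c), no piece contains both ends of a cross edge, so no piece contains a wheel. Join each circle to the pieces that contain its classes. This \emph{incidence graph} is a forest. Indeed, by (d) a cycle through $K$ would connect two classes of $K$ without using its cross edges.

\begin{lem}\label{lem:room}
Let $W$ be a piece. Let $A\subseteq W$, $|A|\ge2$, be a class of distinct circles $K_1,\dots,K_r$ of heights $H_1,\dots,H_r$, oriented so that $J>0$ on $A$. Then $w_W(A)\ge2(H_1+\dots+H_r)$.
\end{lem}
\begin{proof}
Take distinct $j,j'\in A$ and a state at which all neighbors of $j$, oriented positively, have value $1$. For each $s$, take a wheel $Q\subseteq K_s$ containing $j$, and let $k,l$ be next to $j$ in its cyclic order. Then $H_s=J_{jk}+J_{jl}-J_{kl}$. Let $\Omega_s\subseteq S_{jj'}$ be the convex hull of $X_k\cup X_l$. For $m\in A-j$, the interval $I_m$ contains $I_k$ and $I_l$, and hence $\Omega_s$.

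The length of $\Omega_s$ is $2H_s$. For $J_{kl}>0$ this follows from $|t_j(k,l)|=H_s-J_{kl}$. For $J_{kl}\le0$, note that $Q-j+j'$ is a wheel. So $j'$ moves $\{j,k,l\}$ at every state by Lemmas~\ref{lem:wheel} and~\ref{lem:five}, and Lemma~\ref{lem:line} applies.

Let $x\notin K_s$ be a neighbor of $j$. It is adjacent to neither $k$ nor $l$, so $I_x$ overlaps neither $I_k$ nor $I_l$. These two intervals cover $\Omega_s$ unless $J_{kl}<0$. In that case $x$ does not move $\{j,k,l\}$, and Lemma~\ref{lem:cocycle}(b) puts $I_x$ on the same side of both. Thus $X_x$ does not overlap $\Omega_s$.

This applies to the neighbors of $j$ in $W\setminus A$. By Lemma~\ref{lem:circle}(d), it also applies to the two variables defining $\Omega_{s'}$ for $s'\ne s$. So the end segments of each of $\Omega_s,\Omega_{s'}$ do not overlap the other, and the two intervals have disjoint interiors. Lemma~\ref{lem:weight}(a) completes the proof.
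\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:flow} and~\ref{lem:two}, the equivalence reduces to (b)$\Rightarrow$(c). Each piece has a tree representation by Proposition~\ref{prop:tree}. By Lemma~\ref{lem:room}, we can reserve a separate edge of length $2H$ for each class of each circle of height $H$.

Process the circles one at a time. Since the incidence graph is a forest, the edges reserved for a circle lie in different components of the graph built so far. Take a new cycle $\R/4H\Z$. Orient each class so that its members have a common position $u$, and delete its reserved edge. Identify the end on the side of the points $\tau(i^+)$ with $u$, and the other end with $u+2H$.

Exactly the members of the circle cross the new cycle, and they do so antipodally. Within a class it contributes $H$ to $J_{ij}$, as the deleted edge did. Between classes it contributes $H-\dist(u_i,u_j)=J_{ij}$. After all circles are processed, joining the components at a vertex gives a cactus representation of $f$.

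The last assertion follows from Lemma~\ref{lem:wheel} and Proposition~\ref{prop:tree}.
\end{proof}

\section{Testing M$_2$-Representability in Quartic Time}\label{sec:algo}
Wheels, circles, pieces, and the numbers $w_W$ are determined by $J$. So the construction above can be carried out without knowing an extension.

\begin{description}
\item[Algorithm.] If any step fails, output ``$f$ is not M$_2$-representable.''
\item[Step 1:] Scan all quadruples. On meeting a wheel $Q$ with no marked edge, let $K$ consist of $Q$ and all variables with at least two neighbors in $Q$. Compute their positions, check that $K$ is circular, and mark its cross edges. Fail if more than $n$ sets $K$ are found.
\item[Step 2:] Delete the marked edges. Check that each class lies in one component and that the incidence graph is a forest. Find a tree representation for each component by Theorem~\ref{thm:HIMZ}.
\item[Step 3:] Reserve the edges and insert the cycles as in the proof of Theorem~\ref{thm:main}. Check that the result is a cactus representation of $f$, and output it.
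\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
If the algorithm outputs a representation, then $f$ is M$_2$-representable by Lemma~\ref{lem:flow}. Conversely, let $f$ be M$_2$-representable. By Theorem~\ref{thm:main} it has an extension. By Lemma~\ref{lem:circle}(b),(d), Step~1 finds each circle exactly once. There are at most $n$ circles, since each has degree at least four in the incidence forest. Step~2 succeeds by Proposition~\ref{prop:tree}. By Lemmas~\ref{lem:weight}(b) and~\ref{lem:room}, Step~3 succeeds whichever trees were found.

A quadruple is tested in constant time, since one rigid triple determines the height and, up to isometry, the positions. Each circle takes $O(n^2)$ time. So Steps~1 and~2 take $O(n^4)$ time. The cactus has $O(n)$ edges, and Step~3 takes $O(n^3)$ time.

To minimize $f$, take the network in the proof of Lemma~\ref{lem:flow}. For each $i$, add an arc from $\tau(i^+)$ to $\tau(i^-)$ with flow $(1+\sigma_i)/2\in\{0,1\}$ and cost $h_i\sigma_i$. For fixed $\sigma$, the minimum cost of an integer circulation is $f(\sigma)$ plus a constant. The costs are separable and convex, and optimal flow values are at most $n+1$ in absolute value. Replacing each arc by $O(n)$ unit arcs gives an ordinary minimum-cost circulation problem of polynomial size.
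\end{proof}

\begin{thebibliography}{99}
\bibitem{CZ} M.~C. Cooper and S.~\v{Z}ivn\'y. Hybrid tractability of valued constraint problems. \emph{Artificial Intelligence} 175, 2011.
\bibitem{DW} A.~W.~M. Dress and W.~Wenzel. Valuated matroids. \emph{Advances in Mathematics} 93, 1992.
\bibitem{E} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.
\bibitem{HIMZ} H.~Hirai, Y.~Iwamasa, K.~Murota, and S.~\v{Z}ivn\'y. A tractable class of binary VCSPs via M-convex intersection. \emph{ACM Transactions on Algorithms} 15(3), 2019. Numbering as in arXiv:1801.02199.
\bibitem{HM} H.~Hirai and K.~Murota. M-convex functions and tree metrics. \emph{Japan Journal of Industrial and Applied Mathematics} 21, 2004.
\bibitem{IL} N.~Iorgov and O.~Lisovyy. Ising correlations and elliptic determinants. arXiv:1012.2856.
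\bibitem{I} Y.~Iwamasa. The quadratic M-convexity testing problem. \emph{Discrete Applied Mathematics} 238, 2018.
\bibitem{IMZ} Y.~Iwamasa, K.~Murota, and S.~\v{Z}ivn\'y. Discrete convexity in joint winner property. \emph{Discrete Optimization} 28, 2018.
\bibitem{M96} K.~Murota. Convexity and Steinitz's exchange property. \emph{Advances in Mathematics} 124, 1996.
\bibitem{Mbook} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{T} W.~T. Tutte. An algorithm for determining whether a given binary matroid is graphic. \emph{Proceedings of the American Mathematical Society} 11, 1960.
\end{thebibliography}
\end{document}
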